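# Expected Externalities without Quasilinearity

Claude

*Autonomous unpublished manuscript*

**Abstract:** With quasilinear utility and independent private values, the expected externality mechanism is Bayesian incentive compatible, budget balanced, and efficient. We show that a mechanism with these properties also exists under income effects and risk aversion. Types and decisions lie in compact metric spaces. Utility is continuous, is strictly increasing in money, and satisfies a full range condition. If transfers are unlimited, utility must also be concave in money, with unbounded marginal utility. No other mechanism, incentive compatible or not, Pareto dominates ours at the interim stage, and the relative treatment of the agents can be prescribed. Participation constraints are not imposed. The mechanism maximizes a weighted sum of utilities, with type-dependent weights that make each agent's expected externality independent of her report. With convex type spaces and utility smooth in types, every interior, efficient, incentive compatible mechanism has this form almost everywhere. For full-support priors on finite type spaces, the existence result holds for all admissible utility functions if and only if types are independent.

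**Keywords:** Bayesian Implementation, Expected Externality Mechanism, Imperfectly Transferable Utility, Interim Efficiency, Risk Aversion, Entropic Optimal Transport

***JEL* Classification Numbers:** C62, D61, D71, D82.

## 1 Introduction

Arrow (1979) and d'Aspremont and Gérard-Varet (1979) showed that private information need not cause any loss of efficiency. If values are private and independent and utility is quasilinear, then charging each agent the expected externality of her report implements the efficient decision with a balanced budget. The argument relies on quasilinearity throughout. The efficient decision must not depend on who pays, externalities must have a monetary value, and agents must be willing to absorb one another's random payments.

Each of these steps can fail when stakes are large, and results for dominant strategies suggest that efficiency fails with them. Demange and Gale (1985) obtain a positive result for unit demand. Beyond that case there are impossibility theorems for exchange economies (Zhou, 1991), auctions (Kazumura and Serizawa, 2016; Baisa, 2020), and public decisions (Ma, Meir, and Parkes, 2018). For Bayesian implementation, Garratt and Pycia (2015) show that two agents with income effects can trade one good voluntarily and ex post efficiently, generically, if utility is not too responsive to private information. In a model without money, Kikuchi and Koriyama (2023) show that ex ante efficiency forces dictatorship, and they leave interim and ex post efficiency open.

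Nöldeke and Samuelson (2018) ask how much of implementation theory depends on quasilinearity, and answer the question for a single privately informed agent and for matching. We give several privately informed agents preferences of the kind they study, and prove a counterpart of the expected externality theorem.

The construction uses welfare weights to do the work of payments. Each report carries a weight, and the mechanism maximizes the weighted sum of reported utilities. We choose the weights so that no agent's report affects the expected weighted utility of the others. Each agent then maximizes her own expected utility by maximizing the mechanism's objective, which she does by telling the truth.

Sections 2 and 3 develop this *equal externality* condition. It always implies incentive compatibility and first-best interim efficiency (Proposition 1). For interior mechanisms with convex type spaces and utility smooth in types, it is also necessary, up to null sets (Proposition 2).

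Section 4 contains the main result, Proposition 3: equal-externality mechanisms exist, for any prescribed relative treatment of the agents. When the agents share a finite endowment, we need only continuity, monotonicity, and a full range condition. When transfers are unlimited, we add concavity in money and unbounded marginal utility. Agents may be asymmetric, types may be of any dimension, and risk attitudes may be private. The main step is a bound on the ratio of any two weights that does not depend on the type distributions.

Section 5 solves the case of known, constant absolute risk aversion. There the weights come from an entropic optimal transport problem, and payoffs are unique up to lump-sum transfers. Section 6 shows that independence cannot be weakened. For every correlated full-support prior on finite type spaces, there are risk-averse preferences for which no incentive compatible mechanism is interim efficient. Section 7 discusses the limits of the results.

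## 2 Implementation

### 2.1 Basic Ingredients

There are $n\ge2$ agents. Agent $i$ privately knows her type $x_i\in X_i$, and $X=\prod_iX_i$. A decision $y\in Y$ is taken, and agent $i$ receives a holding $m_i$. Her von Neumann–Morgenstern utility is $\phi_i(x_i,y,m_i)$. Up to the sign of the transfer, this is the generating function of Nöldeke and Samuelson (2018). We consider two specifications of the feasible holdings.

**Endowment model.** Holdings are bundles $m_i\in\mathbb R^d_+$ with $\sum_im_i=e$, where $e\in\mathbb R^d_{++}$. We write $|m_i|$ for the sum of the coordinates and choose units so that $|e|=1$. If $d=1$, holdings are money and wealth is limited.

**Transfer model.** Holdings are net receipts $m_i\in\mathbb R$ with $\sum_im_i=0$.

**Assumption 1.** *The sets $X_i$ and $Y$ are compact metric spaces. Types are independent, with full-support distributions $\mu_i$ and product $\mu$. Each $\phi_i$ is continuous, and strictly increasing in $m_i$. It is real valued, except that it may equal $-\infty$ at $m_i=0$ in the endowment model.*

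For existence we add a boundary condition.

**Assumption 2.**

*[2.1] In the endowment model, there is $\underline\omega_i\in\{0,-\infty\}$ such that $\phi_i(x_i,y,0)=\underline\omega_i$ for all $(x_i,y)$. We set $\overline\omega_i=\infty$.*

*[2.2] In the transfer model, $\phi_i$ is concave in $m_i$, and there is $\overline\omega_i\in\{0,\infty\}$ such that, for all $(x_i,y)$,*
$$\lim_{m\to\infty}\phi_i(x_i,y,m)=\overline\omega_i,\qquad \lim_{m\to-\infty}\big[\phi_i(x_i,y,m+1)-\phi_i(x_i,y,m)\big]=\infty .$$
*We set $\underline\omega_i=-\infty$.*

That the limiting utilities do not depend on the decision is a version of Nöldeke and Samuelson's full range condition. With $Y$ a singleton, [2.1] is only a normalization for real-valued utilities. It thus covers every exchange economy with continuous, strictly monotone preferences. It also covers $f_i(x_i,y)+\log m_i$. Condition [2.2] covers $-\exp(-\gamma_i(x_i)[f_i(x_i,y)+m_i])$, where the coefficient of risk aversion $\gamma_i(x_i)>0$ is private.

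With unlimited transfers, some growth condition is needed even under complete information. Suppose $Y=\{1,2\}$, $\phi_1=m_1$, and $\phi_2=ym_2$. Then sufficiently large bets on a randomized decision improve on any given outcome. The quasilinear case lies outside [2.2], but existence there is the original theorem.

### 2.2 Mechanisms, Incentive Compatibility, and Efficiency

Let $Z$ be the set of feasible outcomes $z=(y,m)$ at which all types have finite utility, and write $\phi_i(x_i,z)=\phi_i(x_i,y,m_i)$. A *mechanism* is a Borel probability kernel $q$ from $X$ to some compact subset of $Z$. The budget therefore balances at every realization.

A *plan* for agent $i$ is such a kernel $\sigma$ defined on $X_{-i}$. It gives type $x_i$ the utility
$$u_i(x_i,\sigma)=\iint\phi_i(x_i,z)\,\sigma(dz|x_{-i})\,d\mu_{-i}.$$
By reporting $x_i$, the agent selects the plan $q_{x_i}=q(\cdot|x_i,\cdot)$. Her interim utility is $U_i(x_i)=u_i(x_i,q_{x_i})$. The mechanism is *incentive compatible* if $U_i(x_i)\ge u_i(x_i,q_{x_i'})$ for all $i$, $x_i$, and $x_i'$.

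A mechanism is *efficient* if no mechanism gives every agent weakly higher interim utility almost everywhere and gives some agent strictly higher interim utility with positive probability. The competing mechanism need not be incentive compatible. This is classical interim efficiency in the sense of Holmström and Myerson (1983). It demands more than ex post efficiency, which permits a mechanism to waste surplus by imposing needless risk.

## 3 Equal Externalities

### 3.1 Utilitarian Mechanisms

For $x\in X$ and $a\in\mathbb R^n_{++}$, let
$$w(x,a)=\sup_{z\in Z}\sum_ia_i\phi_i(x_i,z),$$
and let $Z(x,a)$ be the set of maximizers. Appendix A.1 proves:

**Lemma 1.** *Let Assumptions 1 and 2 hold. The following statements hold uniformly in $x$, $a$, and $z=(y,m)\in Z(x,a)$.*

*[1.1] $Z(x,a)$ is nonempty. For each $c>0$, one compact set $K_c\subset Z$ contains $Z(x,a)$ whenever $\min a\ge c\max a$.*

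*[1.2] For each $c>0$ there is $b\in\mathbb R$ such that $a_i\ge c\max a$ implies $\phi_i(x_i',z)\ge b$ for all $x_i'\in X_i$.*

*[1.3] In the endowment model, $m_j\to0$ as $a_j/\max a\to0$.*

*[1.4] In the transfer model, if $a_j=\min a$, then $m_j$ is bounded above, and $m_j\to-\infty$ as $a_j/\max a\to0$. Further, $m_i\to\infty$ as $\max_{j\ne i}a_j/a_i\to0$.*

*Weights* are Borel functions $\alpha_i:X_i\to\mathbb R_{++}$ that are bounded and bounded away from zero. Write $\alpha(x)=(\alpha_i(x_i))_i$. A mechanism is *$\alpha$-utilitarian* if $q(\cdot|x)$ is concentrated on $Z(x,\alpha(x))$ for every $x$.

The value of a plan for agent $i$ to the other agents is
$$R_i(\sigma)=\iint\sum_{j\ne i}\alpha_j(x_j)\phi_j(x_j,z)\,\sigma(dz|x_{-i})\,d\mu_{-i}.$$
Because values are private and types are independent, this number does not depend on which type selects the plan. We abbreviate $R_i(q_{x_i})$ to $R_i(x_i)$.

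In an $\alpha$-utilitarian mechanism, $q_{x_i}$ maximizes $\alpha_i(x_i)u_i(x_i,\cdot)+R_i(\cdot)$. Hence
$$\alpha_i(x_i)\big[U_i(x_i)-u_i(x_i,\sigma)\big]\ \ge\ R_i(\sigma)-R_i(x_i)\quad\text{for every plan }\sigma. \tag{1}$$

An *equal-externality mechanism* is an $\alpha$-utilitarian mechanism in which $R_i(x_i)$ is constant in $x_i$ for every $i$.

### 3.2 Sufficiency

**Proposition 1.** *Let Assumption 1 hold. Every equal-externality mechanism is incentive compatible and efficient. It is also ex post Pareto efficient at every type profile.*

*Proof.* With $\sigma=q_{x_i'}$, the right side of (1) vanishes. This gives incentive compatibility. The mechanism maximizes a positively weighted sum of utilities at every profile. It therefore also maximizes $\sum_i\int\alpha_iU_i\,d\mu_i$ over all mechanisms. This gives both efficiency claims. ■

Let $c_i$ be the constant value of $R_i(x_i)$. All types of agent $i$ then choose from the same budget set $\{\sigma:R_i(\sigma)\ge c_i\}$, and $1/\alpha_i(x_i)$ is the multiplier of type $x_i$ on this constraint.

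**Remark 1** (Quasilinearity)**.** Let $\phi_i=f_i(x_i,y)+m_i$ in the transfer model. Then $Z(x,a)$ is empty unless all $a_i$ coincide, so the weights can be taken to equal one. The equal externality condition says that $E[m_i|x_i]-E[\sum_{j\ne i}f_j|x_i]$ is constant. These are the interim payments of the expected externality mechanism. ■

**Remark 2** (Endogenous Weights)**.** Fixed points in welfare weights go back to Negishi (1960). Cole and Tao (2021) use one to obtain efficient and envy-free lotteries, and incentive compatibility resembles the absence of envy among the types of one agent. Closest to our condition is Braverman (2021), who rescales utilities to equalize externalities across *agents* in problems without money. He obtains competitive equilibria for assignment problems, and approximate truthfulness when his algorithm converges. We equalize expected externalities across the *types* of each agent, which makes truthfulness exact. ■

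### 3.3 Necessity

Call a mechanism in the endowment model *interior* if every agent always holds at least some fixed nonzero bundle. Every mechanism in the transfer model counts as interior. Appendix A.2 proves:

**Proposition 2.** *Let Assumption 1 hold. Let each $X_i$ be a convex subset of a Euclidean space, and let $\phi_i$ have a gradient in $x_i$ that is continuous on $X_i\times Z$. If $q$ is interior, efficient, and incentive compatible, then there are weights $\alpha$ such that $q(\cdot|x)$ is concentrated on $Z(x,\alpha(x))$ for almost every $x$, and each $R_i(x_i)$ is almost everywhere constant.*

This extends the quasilinear uniqueness of expected Groves payments (Holmström, 1979; Williams, 1999). No continuity of the mechanism is required.

## 4 Existence

### 4.1 Benchmarks

Under quasilinearity, lump-sum transfers redistribute utility without disturbing incentives or efficiency. Here a redistribution changes the efficient decisions and the externalities. We therefore build the distributional objective into the existence result.

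A *benchmark* for agent $i$ is a continuous function $r_i:X_i\times\mathbb R\to\mathbb R$ such that each $r_i(x_i,\cdot)$ is strictly increasing with range $(\underline\omega_i,\overline\omega_i)$. In the transfer model, an example is $r_i(x_i,s)=\phi_i(x_i,y_0,\theta_i+s)$, for any status quo $y_0$ and any lump sums $\theta_i$.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $r_1,\dots,r_n$ be benchmarks. There exist an equal-externality mechanism and a number $s\in\mathbb R$ such that*
$$\min_{x_i\in X_i}\big[U_i(x_i)-r_i(x_i,s)\big]=0\quad\text{for every }i. \tag{2}$$
*In particular, this mechanism is incentive compatible, budget balanced, and efficient.*

Thus every type attains her benchmark at a common level $s$, and the benchmark binds for some type of each agent. The level is endogenous.

For an exchange economy, take $r_i(x_i,s)=\exp(s)\,\phi_i(x_i,e_i)$. Noting that strict concavity makes $Z(x,a)$ a singleton, we obtain:

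**Corollary 1.** *Let Assumption 1 hold in the endowment model, with $Y$ a singleton and $\phi_i(x_i,0)=0$. For any nonzero reference bundles $e_1,\dots,e_n$, there is an efficient, incentive compatible mechanism in which $\min_{x_i}U_i(x_i)/\phi_i(x_i,e_i)$ is positive and the same for all agents. If utilities are strictly concave in holdings, the mechanism is deterministic.*

In contrast, efficiency and strategy-proofness force dictatorship in two-person exchange economies with a sufficiently rich domain of preferences (Zhou, 1991).

### 4.2 Finite-Support Models

We prove Proposition 3 by finite approximation, using the equicontinuity of incentive compatible utility profiles. This follows the approach that Nöldeke and Samuelson (2018) take to stable matchings. The new difficulty is that weights may vanish in the limit, which would destroy both efficiency and the argument for Proposition 1.

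A *finite-support model* replaces each $\mu_i$ by a distribution $\nu_i$ with finite support $F_i\subset X_i$. Let $\rho_i(x_i,\cdot)$ be the inverse of $r_i(x_i,\cdot)$, with $\rho_i(x_i,\underline\omega_i)=-\infty$. The function $\exp\rho_i$ is continuous. Given a mechanism, define
$$g_i=\min_{x_i\in F_i}\rho_i(x_i,U_i(x_i)),\qquad s=\min_ig_i .$$
An *$\eta$-solution* consists of weights whose largest value, over all agents and types, is one, and an $\alpha$-utilitarian mechanism, such that
$$\alpha_i(x_i)>\eta\quad\Longrightarrow\quad R_i(x_i)=\max_{F_i}R_i\ \text{ and }\ g_i=s. \tag{3}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. Every finite-support model has an $\eta$-solution for every $\eta\in(0,1)$.*

*Proof.* Let $N=\max_i|F_i|$ and $\varepsilon=\eta/(nN)$. Consider triples $(\beta,\gamma,q)$ in which $\beta$ is a probability vector on the agents, each $\gamma_i$ is a probability vector on $F_i$, all entries of these vectors are at least $\varepsilon$, and $q$ is a kernel from $\prod_iF_i$ to $K_{\varepsilon^2}$. With the weak topology on lotteries, these triples form a compact convex set.

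Given a triple, put $\alpha_i=\beta_i\gamma_i$ and compute $R_i$ and $g_i$. Map the triple to the set of triples $(\beta',\gamma',q')$ such that

- $\beta'$ minimizes $\sum_i\beta_i'\exp g_i$;
- each $\gamma_i'$ maximizes $\sum_{x_i}\gamma_i'(x_i)R_i(x_i)$;
- $q'$ is $\alpha$-utilitarian.

By Lemma 1.1 and continuity, this correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

At the fixed point, a type that violates the conclusion of (3) has $\gamma_i(x_i)=\varepsilon$ or $\beta_i=\varepsilon$. Its weight is therefore at most $\varepsilon$. The largest weight is at least $1/(nN)$. Dividing all weights by it gives an $\eta$-solution. ■

Appendix A.3 proves the central estimate:

**Lemma 3.** *Let Assumptions 1 and 2 hold. There is $\eta_0\in(0,1)$, depending only on the utility functions and the benchmarks, such that all weights exceed $\eta_0$ in every $\eta_0$-solution of every finite-support model.*

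The proof rules out two kinds of degeneration. If one type outweighs almost all types of the other agents, then she takes nearly everything. All types of that agent can afford to do the same, so she cannot be the worst treated agent, contrary to (3). If instead two agents carry substantial weight with substantial probability, then the lightest type is left so poor that her agent is treated worse than (3) allows.

By (3) and Lemma 3, an $\eta_0$-solution is an equal-externality mechanism with $g_1=\dots=g_n$ and weights in $[\eta_0,1]$. Appendix A.4 passes to the limit and completes the proof of Proposition 3.

## 5 Constant Absolute Risk Aversion

In the transfer model, let
$$\phi_i(x_i,y,m_i)=-\tau_i\exp\big(-[f_i(x_i,y)+m_i]/\tau_i\big), \tag{4}$$
with $f_i$ continuous and known risk tolerances $\tau_i>0$. Write $T=\sum_i\tau_i$ and $S(x)=\max_y\sum_if_i(x_i,y)$. Consider the system
$$\int\exp\Big(\frac{\sum_jh_j(x_j)-S(x)}{T}\Big)d\mu_{-i}=1\quad\text{for all }i\text{ and }x_i. \tag{5}$$

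**Proposition 4.** *Let Assumption 1 and (4) hold. The equal-externality mechanisms are exactly those that choose decisions maximizing $\sum_if_i$ and set*
$$f_i(x_i,y)+m_i=h_i(x_i)+\frac{\tau_i}{T}\Big(S(x)-\sum_jh_j(x_j)\Big) \tag{6}$$
*for a bounded solution $h$ of (5). Such a solution exists, is continuous, and is unique up to additive constants that sum to zero. The number $h_i(x_i)$ is the interim certainty equivalent of type $x_i$.*

*Proof.* Put $h_i=\tau_i\log\alpha_i$, and let $p(x)$ be the integrand in (5). A utilitarian outcome maximizes $\sum_if_i$ and equates the weighted marginal utilities of money. This gives (6), the linear sharing rule of Wilson (1968), and $\alpha_j\phi_j=-\tau_jp$. Hence
$$R_i(x_i)=-(T-\tau_i)\int p\,d\mu_{-i}.$$
Externalities are equal if and only if all these integrals equal $\int p\,d\mu$. A common rescaling of the weights makes this number one. Then (5) holds and $U_i=-\tau_i\exp(-h_i/\tau_i)$.

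Existence follows from Proposition 3, and continuity follows by solving (5) for $h_i(x_i)$. For two solutions, $p\mu$ and $p'\mu$ have the same marginals, while $\log p-\log p'$ is additively separable. Hence $\int(p-p')(\log p-\log p')\,d\mu=0$, which implies $p=p'$. This gives uniqueness. ■

Equations (5) form the multi-marginal Schrödinger system, whose solvability and uniqueness are known (Carlier and Laborde, 2020). The measure $p\mu$ minimizes expected surplus plus $T$ times relative entropy with respect to $\mu$, among all couplings of the $\mu_i$. Aggregate risk tolerance is thus the regularization parameter of an optimal transport problem.

By (5), the oscillation of each $h_i$ is at most that of $S$. Expanding (5) then gives $h_i(x_i)=E[S|x_i]+\text{constant}+O(1/T)$. The payoffs of the original expected externality mechanism reappear as $T\to\infty$.

**Example 1.** Consider bilateral trade under (4), with $X_1=X_2=[0,1]$, $Y=\{0,1\}$, $f_1=x_1y$, and $f_2=-x_2y$. By Proposition 2 and the calculation above, the certainty equivalents of any efficient, incentive compatible mechanism solve (5) almost everywhere. Incentive compatibility makes them continuous, so they solve it everywhere.

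Voluntary participation would require $h_1,h_2\ge0$. Since $S=0$ when $x_1=0$, equation (5) would then force $h_2\equiv0$. Likewise, the equation for $x_2=1$ would force $h_1\equiv0$. But $\int\exp(-S/T)\,d\mu<1$. For interim efficiency, the impossibility theorem of Myerson and Satterthwaite (1983) therefore holds at every level of constant absolute risk aversion. ■

## 6 Correlated Types

Now let the type spaces be finite, and let $P$ be a full-support prior on $X$. Define interim utilities, incentive compatibility, and efficiency using the beliefs $P(\cdot|x_i)$. Appendix A.5 proves:

**Proposition 5.** *For a full-support prior on finite type spaces, the following are equivalent.*

*[5.1] Types are independent.*

*[5.2] An efficient, incentive compatible mechanism exists for all decision sets and utility functions allowed by Assumptions 1 and 2.*

*[5.3] Such a mechanism exists for all finite decision sets and all utility functions (4) with $\tau_1=\dots=\tau_n=1$.*

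With quasilinear utility and at least three agents, efficient implementation is possible for generic priors (d'Aspremont, Crémer, and Gérard-Varet, 2004). Risk aversion changes this because interim efficiency dictates how risks are shared. An agent whose type predicts the others' reports can misreport in order to insure on favorable terms. The failure concerns risk sharing: in our counterexample, ex post efficiency alone is attainable.

## 7 Discussion

### 7.1 Limits of the Results

The two natural strengthenings of Proposition 3 are false. Example 1 shows that participation constraints cannot be added in general. It also shows that interim efficiency cannot be replaced by ex ante efficiency. An ex ante efficient mechanism is almost everywhere utilitarian with positive weights that do not depend on types. Step 2 of Appendix A.2 would then yield a constant solution of (5), and in the example there is none.

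As in the quasilinear case, the mechanism depends on the prior, and truth-telling need not be its only equilibrium. We have not proved uniqueness outside Section 5. Nor does Assumption 2.2 cover populations that mix risk-neutral and risk-averse agents.

### 7.2 Conclusion

The expected externality mechanism works because no agent's report changes the expected welfare of the others. Quasilinearity allows this to be arranged by payments that can be written down directly. Under our assumptions it can be arranged by welfare weights instead, for any independent type distributions. A natural next question is when the level $s$ in (2) is high enough for voluntary participation. In smooth problems with interior mechanisms, Proposition 2 reduces that question to one about equal-externality mechanisms.

## Appendix

### A.1 Proof of Lemma 1

*Endowment model.* The objective is continuous, with values in $[-\infty,\infty)$, on the compact set of feasible outcomes. It is finite at equal division. Maximizers therefore exist and lie in $Z$.

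Fix $\delta>0$. By compactness and strict monotonicity, an agent who receives an additional bundle of size at least $\delta/2$ gains at least some $\underline\kappa(\delta)>0$. An agent with $|m_j|\ge\delta$ who gives up half her holding loses at most some $\overline\kappa(\delta)<\infty$. At a maximizer, $|m_j|\ge\delta$ thus implies $a_j\overline\kappa(\delta)\ge a_i\underline\kappa(\delta)$ for all $i\ne j$. This proves [1.3].

Statement [1.2] is immediate if $\underline\omega_i=0$. Otherwise, choose $B>0$ such that all utilities are at most $B$, and are at least $-B$ at equal division. Comparison with equal division gives $\phi_i(x_i,z)\ge-2nB/c$. Hence $|m_i|$ is bounded away from zero. This proves [1.2] and [1.1].

*Transfer model.* Define
$$\underline D(t)=\min\big[\phi_i(x_i,y,t+1)-\phi_i(x_i,y,t)\big],\qquad \overline D(t)=\max\big[\phi_i(x_i,y,t)-\phi_i(x_i,y,t-1)\big],$$
with extrema taken over $i$, $x_i$, and $y$. Both functions are positive and nonincreasing. By Dini's theorem, the limits in Assumption 2.2 are uniform, so $\underline D(t)\to\infty$ as $t\to-\infty$.

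Losses therefore grow faster than linearly, while gains grow at most linearly. As $\sum_im_i=0$, the objective tends to $-\infty$ when $m$ becomes unbounded. Maximizers exist.

At a maximizer, moving one unit from $j$ to $i$ cannot help:
$$a_i\underline D(m_i)\le a_j\overline D(m_j)\quad\text{for all }i\neq j. \tag{7}$$
If $a_i\ge c\max a$ and $m_i<0$, apply (7) with some $j$ for whom $m_j>0$. This gives $\underline D(m_i)\le\overline D(0)/c$, which bounds $m_i$ below. Statements [1.2] and [1.1] follow.

Next let $a_j=\min a$ and $m_j\ge-t$, where $t\ge0$. By (7), $\underline D(m_i)\le\overline D(-t)$ for all $i\ne j$. All holdings are thus bounded below, and hence bounded above by some $C(t)$. Taking $t=0$ shows that $m_j$ is always bounded above. Using (7) again gives $a_i\underline D(C(t))\le a_j\overline D(-t)$. So $m_j\ge-t$ keeps $a_j/\max a$ away from zero.

Finally, if $m_i\le t$, then $m_j\ge-t$ for some $j\ne i$. Then (7) gives $a_j/a_i\ge\underline D(t)/\overline D(-t)$. This proves [1.4]. ■

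### A.2 Proof of Proposition 2

*Step 1: Weights.* Let $\mathcal V\subset\prod_iL^\infty(\mu_i)$ consist of all profiles lying weakly below the interim utilities of some mechanism. This set is convex and has nonempty interior. By efficiency, $U$ is not an interior point. Hence there is a nonzero continuous linear functional $(\Lambda_1,\dots,\Lambda_n)$ that is maximized on $\mathcal V$ at $U$. Each $\Lambda_i$ is nonnegative, because $\mathcal V$ is closed under decreases.

As $q$ is interior, a fixed small amount can be moved between any two agents at every realized outcome. By compactness, the resulting gains and losses lie between two constants $0<\underline\kappa\le\overline\kappa$. Take $i\neq j$ and a Borel set $E\subset X_i$. Moving this amount from $i$ to $j$, or from $j$ to $i$, whenever $x_i\in E$ gives
$$\underline\kappa\,\mu_i(E)\Lambda_j(1)\le\overline\kappa\,\Lambda_i(1_E),\qquad \underline\kappa\,\Lambda_i(1_E)\le\overline\kappa\,\mu_i(E)\Lambda_j(1).$$
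Taking $E=X_i$ shows that every $\Lambda_j(1)$ is positive. The inequalities then show that $\Lambda_i$ is integration against a density $\alpha_i$ that is bounded and bounded away from zero.

Thus $q$ maximizes $\sum_i\int\alpha_iU_i\,d\mu_i$. Compare $q$ with the mechanisms that switch, on a Borel set of profiles, to a fixed outcome from a countable dense subset of $Z$. This shows that $q(\cdot|x)$ is concentrated on $Z(x,\alpha(x))$ almost everywhere.

*Step 2: Externalities.* Fix an agent and drop her index. By Step 1, inequality (1) holds on a set $X^0$ of her types that has full measure and is therefore dense. Let $L(x,x')=U(x)-u(x,q_{x'})$, which is nonnegative by incentive compatibility. For $x,x'\in X^0$, inequality (1) gives
$$|R(x)-R(x')|\le(\sup\alpha)\big[L(x,x')+L(x',x)\big]. \tag{8}$$

Fix $x,x'\in X^0$ and an integer $N$. Let $\xi_l=x+(l/N)(x'-x)$, and choose $x^l\in X^0$ within $N^{-2}$ of $\xi_l$, with $x^0=x$ and $x^N=x'$. Put $\sigma_l=q_{x^l}$ and $G_l=\nabla u(\xi_l,\sigma_l)\cdot(x'-x)$.

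The gradient of $\phi$ is uniformly continuous over types and the compact range of $q$. Hence, uniformly in $l$,
$$
\begin{aligned}
L(x^l,x^{l+1})+L(x^{l+1},x^l)&=\big[u(x^{l+1},\sigma_{l+1})-u(x^l,\sigma_{l+1})\big]-\big[u(x^{l+1},\sigma_l)-u(x^l,\sigma_l)\big]\\
&=(G_{l+1}-G_l)/N+o(1/N).
\end{aligned}
$$
Summing (8) along the chain bounds $|R(x)-R(x')|$ by $(\sup\alpha)(G_N-G_0)/N+o(1)$. This tends to zero as $N\to\infty$. ■

### A.3 Proof of Lemma 3

Suppose the claim fails. Then there is a sequence of finite-support models and $\eta$-solutions along which $\eta$ and the smallest weight tend to zero. We suppress the sequence index.

Pass to a subsequence along which a type of weight one belongs to a fixed agent, a type $\underline x$ of smallest weight belongs to a fixed agent $\ell$, and the distribution of each $\alpha_j$ under $\nu_j$ converges. Call $j$ *heavy* if the limit is not concentrated at zero. There is $c\in(0,1)$ such that, eventually, $\nu_j(\alpha_j\ge c)\ge c$ for every heavy $j$. The weights of the other agents tend to zero in probability.

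We use two facts. First, by compactness of $X_i$:

- $g_i$ is bounded below if $\min U_i$ stays above a constant greater than $\underline\omega_i$;
- $g_i\to-\infty$ if $\min U_i\to\underline\omega_i$;
- $g_i\to\infty$ if $\min U_i\to\overline\omega_i$.

Second, suppose that a type $x^*\in F_i$ has weight bounded away from zero. Then (3) eventually applies to it. Together with (1), this gives
$$g_i=s,\quad\text{and}\quad R_i(\sigma)\ge R_i(x^*)\ \Longrightarrow\ U_i(x')\ge u_i(x',\sigma)\ \text{ for all }x'\in F_i. \tag{9}$$

*Step 1: At least two agents are heavy.* Suppose not. Let $i$ be the heavy agent if there is one, and otherwise the agent with a type of weight one. Then $i$ has a type $x^*$ of weight at least $c$. There are also events $E\subset F_{-i}$, with probability tending to one, on which $\max_{j\ne i}\alpha_j(x_j)\to0$ uniformly. By Lemma 1.2, all outcomes of the plan $q_{x^*}$ give all types of agent $i$ utility at least $b$.

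Consider the transfer model. By Lemma 1.4, $m_i\to\infty$ on $E$ under $q_{x^*}$. Applying (9) to this plan gives $\min U_i\to\overline\omega_i$, and so $s\to\infty$. But Lemma 1.4 bounds the holding of $\underline x$ above at every profile. Hence $g_\ell$ is bounded above, contradicting $g_\ell\ge s$.

Consider the endowment model. Let $\overline\phi_i(x')=\max_y\phi_i(x',y,e)$. Fix $\theta\in(0,1/n)$. For $x'\in F_i$, define a plan $\sigma$ as follows. Outside $E$, it agrees with $q_{x^*}$. On $E$, it takes a decision attaining $\overline\phi_i(x')$, gives $\theta e$ to each $j\ne i$, and gives the rest to $i$.

By Lemma 1.3, the holdings of all $j\ne i$ under $q_{x^*}$ tend to zero on $E$, so their utilities there tend to $\underline\omega_j$. Eventually they prefer $\theta e$, whatever the decision. Thus $R_i(\sigma)\ge R_i(x^*)$ for all choices of $x'$, and (9) applies. Since $\theta$ is arbitrary and $U_i\le\overline\phi_i$, we obtain
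$$\max_{x'\in F_i}\big[\overline\phi_i(x')-U_i(x')\big]\to0. \tag{10}$$
In particular, $s=g_i$ is bounded below.

Now take $j\ne i$. Whenever $|m_j|\ge\delta$, agent $i$ falls short of $\overline\phi_i$ by at least the constant $\underline\kappa(\delta)$ of Appendix A.1. By (10), $m_j\to0$ in probability. As $\phi_j$ is bounded above, $\int U_j\,d\nu_j\to\underline\omega_j$. Hence $g_j\to-\infty$, contradicting $g_j\ge s$.

*Step 2: Contradiction in the transfer model.* Apply Lemma 1.2 and (9) to the plan of a type of weight one. This shows that $s$ is bounded below.

By Step 1, some $j\ne\ell$ is heavy. On the event $\alpha_j\ge c$, which has probability at least $c$, Lemma 1.4 shows that the holding of $\underline x$ tends to $-\infty$. Elsewhere it is bounded above. Thus $U_\ell(\underline x)\to-\infty$, contradicting $g_\ell\ge s$.

*Step 3: Contradiction in the endowment model.* With probability at least $c^2$, two given heavy agents both have weight at least $c$. At every outcome, some agent holds a bundle of size at least $1/n$. Along a subsequence, there are therefore agents $i\ne j$ such that the event
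$$H=\{|m_i|\ge1/n,\ \alpha_j(x_j)\ge c\}$$
has probability at least $p=c^2/n$. Choose a type $x^*\in F_i$ conditional on which $H$ has probability at least $p$. By Lemma 1.3, the weight of $x^*$ is bounded away from zero.

By (9), every type of agent $i$ obtains at least her utility from $q_{x^*}$. If $\underline\omega_i=-\infty$, this utility is bounded below by Lemma 1.2. If $\underline\omega_i=0$, it is at least $p\,\underline\kappa(1/n)$. In either case $s=g_i$ is bounded below.

Modify $q_{x^*}$ by handing half of $m_i$ to agent $j$ on $H$, and call the resulting plan $\sigma$. Since $R_i(x^*)$ is maximal,
$$R_i(\sigma)-R_i(x')\ge p\,c\,\underline\kappa(1/n)\quad\text{for all }x'\in F_i .$$
The utility $u_i(x',\sigma)$ is bounded below: on $H$ the agent keeps a bundle of size at least $1/(2n)$, and elsewhere Lemma 1.2 applies. As $U_i$ is bounded above, (1) shows that *all* weights of agent $i$ are bounded away from zero.

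Hence $\ell\ne i$, and by Lemma 1.3 the holding of $\underline x$ tends to zero uniformly over profiles. Thus $U_\ell(\underline x)\to\underline\omega_\ell$ and $g_\ell\to-\infty$, contradicting $g_\ell\ge s$. ■

### A.4 Proof of Proposition 3

*Step 1: Approximation.* Let $F_i^k$ be a finite $1/k$-net of $X_i$, and let $\pi_i^k:X_i\to F_i^k$ be a Borel nearest-point map. By full support, the image of $\mu_i$ under $\pi_i^k$ has support $F_i^k$.

Lemmas 2 and 3 give an equal-externality mechanism $q^k$ for this finite-support model. Its weights $\alpha^k$ lie in $[\eta_0,1]$, its outcomes lie in $K=K_{\eta_0}$, and its indices $g_i^k$ coincide across agents. Let $c_i^k$ be the constant value of $R_i$. For $x_i\in X_i$, define
$$V_i^k(x_i)=\max_{x'\in F_i^k}u_i(x_i,q^k_{x'}).$$
These functions are uniformly bounded and equicontinuous. By incentive compatibility, they equal the interim utilities on $F_i^k$.

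Extend $\alpha^k$ and $q^k$ to all types by composing with $\pi^k$, and let $w^k(x)=w(\pi^k(x),\alpha^k(x))$. Along a subsequence:

- $V_i^k\to V_i$ uniformly and $c_i^k\to c_i$;
- $\alpha_i^k\to\alpha_i$ and $w^k\to\overline w$ in the weak* topologies of $L^\infty$, with $\alpha_i$ Borel and taking values in $[\eta_0,1]$;
- $\mu(dx)q^k(dz|x)$ converges weakly on $X\times K$ to a measure $\mu(dx)q(dz|x)$.

*Step 2: The limit almost everywhere.* Integrating $\phi_i$ against continuous functions of $x_i$ and passing to the limit gives
$$u_i(x_i,q_{x_i})=V_i(x_i)\quad\text{almost everywhere.} \tag{11}$$
Along the sequence,
$$\int w^kd\mu_{-i}=\alpha_i^k\,(V_i^k\circ\pi_i^k)+c_i^k,\qquad\int w^kd\mu=\sum_i\int\alpha_i^k\,(V_i^k\circ\pi_i^k)\,d\mu_i .$$
Since $V_i^k\circ\pi_i^k\to V_i$ uniformly, it follows that
$$\int\overline w\,d\mu_{-i}=\alpha_iV_i+c_i\ \text{ almost everywhere},\qquad\int\overline w\,d\mu=\sum_i\int\alpha_iV_i\,d\mu_i . \tag{12}$$

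For each $z\in K$ we have $w^k(x)\ge\sum_i\alpha_i^k(x_i)\phi_i(\pi_i^k(x_i),z)$. Take limits for a countable dense set of $z$. As $Z(x,\alpha(x))\subset K$, this gives $\overline w(x)\ge w(x,\alpha(x))$ almost everywhere. On the other hand, (11) and (12) give
$$\int\overline w\,d\mu=\iint\sum_i\alpha_i(x_i)\phi_i(x_i,z)\,q(dz|x)\,d\mu\le\int w(x,\alpha(x))\,d\mu .$$
Hence, almost everywhere, $\overline w(x)=w(x,\alpha(x))$ and $q(\cdot|x)$ is concentrated on $Z(x,\alpha(x))$. By (11) and (12), $R_i(x_i)=c_i$ almost everywhere.

*Step 3: Null sets.* Identify plans with values in $K$ with the probability measures on $X_{-i}\times K$ that have marginal $\mu_{-i}$. These form a compact metrizable space $\Sigma_i$. The function $u_i$ is continuous on $X_i\times\Sigma_i$. The function $R_i$ is continuous on $\Sigma_i$, as one sees by approximating each $\alpha_j$ in $L^1(\mu_j)$ by continuous functions. The function
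$$W_i(x_i,a)=\int w\big((x_i,x_{-i}),(a,\alpha_{-i}(x_{-i}))\big)\,d\mu_{-i}$$
is continuous on $X_i\times[\eta_0,1]$. Therefore
$$\mathcal G_i=\big\{(x_i,a,\sigma):\ u_i(x_i,\sigma)=V_i(x_i),\ \ R_i(\sigma)=c_i,\ \ aV_i(x_i)+c_i=W_i(x_i,a)\big\}$$
is a compact subset of $X_i\times[\eta_0,1]\times\Sigma_i$.

By Step 2, $\mathcal G_i$ contains $(x_i,\alpha_i(x_i),q_{x_i})$ for all $x_i$ outside a Borel null set $N_i$. By full support, its projection is all of $X_i$. Choose a Borel selection $x_i\mapsto(a_i(x_i),\sigma_i(x_i))$ (Aliprantis and Border, 2006, Chapter 18), and a version of $\sigma_i(x_i)(dz|x_{-i})$ that is jointly Borel (Kallenberg, 2017, Chapter 1).

For $x_i\in N_i$, replace $\alpha_i(x_i)$ by $a_i(x_i)$. At profiles where $x_i\in N_i$ and $x_j\notin N_j$ for all $j\ne i$, replace $q(\cdot|x)$ by $\sigma_i(x_i)(\cdot|x_{-i})$. These changes leave every $\mathcal G_j$ intact, as well as the plans of all types outside $N_j$.

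Now $(x_i,\alpha_i(x_i),q_{x_i})\in\mathcal G_i$ for every $i$ and $x_i$. Consequently, the Borel set of profiles at which $q(\cdot|x)$ is not concentrated on $Z(x,\alpha(x))$ has a $\mu_{-i}$-null section at every $x_i$. On this set, replace $q$ by a Borel selection from $Z(x,\alpha(x))$. No plan changes as an element of $\Sigma_i$. The result is an equal-externality mechanism with $U_i=V_i$.

*Step 4: Benchmarks.* The nets become dense and $V_i^k\to U_i$ uniformly. Hence $\exp g_i^k$ converges to $\min_{X_i}\exp\rho_i(x_i,U_i(x_i))$. These limits coincide across agents. Write their common value as $\exp s$, with $s\in[-\infty,\infty)$.

In the transfer model, $s$ is finite because the $U_i$ are real valued. In the endowment model, some type of some agent $i$ holds $|m_i|\ge1/n$ with probability at least $1/n$. Every type of that agent can imitate this one, so $\min U_i>\underline\omega_i$. Again $s$ is finite. This proves (2), and Proposition 1 gives the remaining claims. ■

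### A.5 Proof of Proposition 5

Proposition 3 shows that [5.1] implies [5.2], and [5.3] is a special case of [5.2]. It remains to show that [5.3] fails if $P$ is not independent.

In that case, some agent's beliefs vary with her type. After relabeling, there are $a,b\in X_1$ and $t^*\in X_{-1}$ with $P(t^*|a)>P(t^*|b)$. Let $Y=X_{-1}$, and for $\delta>0$ use (4) with $\tau_i=1$ and
$$f_1(x_1,y)=\delta\,1\{x_1=a,\ y=t^*\},\qquad f_j(x_j,y)=2\delta\,1\{y_j=x_j\}\quad(j\ge2).$$
The unique surplus-maximizing decision is $y=x_{-1}$, and $S(x)=2(n-1)\delta+\delta\,1\{x=(a,t^*)\}$.

Suppose that an efficient, incentive compatible mechanism exists. By separation in finite dimensions, it maximizes $E_P\sum_i\alpha_i(x_i)\phi_i$ for nonnegative weights that are not all zero. If a type of one agent had weight zero and a type of another agent had positive weight, a transfer between them at a profile containing both would raise this objective. It follows that all weights are positive. By full support, the mechanism chooses $y=x_{-1}$ and satisfies (6) at every profile, with $h_i=\log\alpha_i$. Denote the right side of (6) by $v_i(x)$.

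Put $\zeta=1-1/n\ge 1/2$. If type $x_i$ reports $x_i'$, her payoff $f_i+m_i$ changes by $\zeta[h_i(x_i')-h_i(x_i)]$ plus a term of absolute value at most $3\delta$. This change cannot be positive at every $x_{-i}$. Each $h_i$ therefore has oscillation at most $6\delta$, and $v_1$ has oscillation $O(\delta)$. Here and below, the implied constants depend only on $n$.

If type $a$ reports $b$ and the others' types are $t$, her payoff changes by
$$\Delta(t)=\zeta\big[h_1(b)-h_1(a)+\delta\,1\{t=t^*\}\big]=O(\delta).$$
If type $b$ reports $a$, her payoff changes by $-\Delta(t)$. The two incentive constraints are
$$\sum_tP(t|a)\,e^{-v_1(a,t)}\big(1-e^{-\Delta(t)}\big)\le0,\qquad\sum_tP(t|b)\,e^{-v_1(b,t)}\big(1-e^{\Delta(t)}\big)\le0 .$$
Multiply both by $e^{v_1(a,t^*)}$, expand in $\delta$, and add. The terms in $h_1(b)-h_1(a)$ cancel to first order, leaving
$$\zeta\,\delta\,\big[P(t^*|a)-P(t^*|b)\big]\le O(\delta^2).$$
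This is false for small $\delta$. ■
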